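\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\let\hat\widehat
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uK}{\underline{K}}

\title{A Short Proof of the Risk Bound for\\ Distribution-Free Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distribution regression, a response $Y=f(P)+\mu$ is to be predicted from a sample drawn from an unobserved probability distribution $P$. P\'oczos, Rinaldo, Singh and Wasserman bounded the risk of their kernel-kernel estimator for this problem in terms of small ball probabilities. We give a short, self-contained proof of their theorem. It rests on one algebraic identity, whose four terms give the four main terms of the bound. The proof has no case distinctions and uses no concentration inequality. It also shows that the exponential remainder in the original bound, and two of the six original assumptions, can be dropped.
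\end{abstract}

\section{Introduction}

Distribution regression is regression in which each covariate is a probability distribution, seen only through a finite sample. We work in the model of \citet{PRSW}. Fix a compact set $\mathcal K\subset\mathbb R^k$, and write $\mathbb D$ for the distributions on $\mathcal K$ with a Lebesgue density. The covariates $P_1,\dots,P_{m+1}$ are independent draws from a probability measure $\mathcal P$ on $\mathbb D$, and the responses are
\[
Y_i=f(P_i)+\mu_i,\qquad i=1,\dots,m,
\]
with centered noise $\mu_i$. Given the covariates, each batch $\mathcal X_i=\{X_{i1},\dots,X_{in_i}\}$ is an i.i.d.\ sample from $P_i$. From the pairs $(\mathcal X_i,Y_i)$, $i\le m$, and the batch $\mathcal X_{m+1}$, one estimates $f(P)$ at the new covariate $P=P_{m+1}$.

The main theorem of \citet{PRSW} bounds the risk of a kernel smoother applied to estimated densities. Its proof compares this estimator with an oracle smoother built from the true densities. Both are ratios, and each denominator may be zero, small or large, which gives nine cases. The unfavorable cases are controlled by tail bounds for the two denominators, one of which needs McDiarmid's inequality and a union bound over the batches. The argument is presented in ten lemmas and an intermediate theorem.

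\emph{Our contribution} is a proof that never compares two ratios. About the estimator it uses only that it is bounded and that its weighted residuals sum to zero. Both facts hold even when all the weights vanish, so there is no unfavorable event to control. The only auxiliary lemma is the classical $L_1$ bound for a kernel density estimator, which we prove as well.

\textbf{Outline.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:estimator} recalls the estimator and the assumptions. The bound is stated in Section~\ref{sec:bound} and proved in Section~\ref{sec:proof}. Section~\ref{sec:doubling} deduces the rates for doubling measures, and Section~\ref{sec:discussion} concludes.

\section{Related work}\label{sec:related}

The estimator, the theorem and the resulting rates are due to \citet{PRSW}. \citet{OPS} obtained an analogous bound for distribution-valued responses. Other estimators were analyzed later, including a random-feature estimator \citep{Oliva14} and kernel ridge regression on embedded distributions \citep{Szabo,Bachoc}. We know of no proof of the theorem considered here other than the original one.

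The individual estimates in our proof are known. The Lipschitz bound on the weights is Lemma~6 of \citet{PRSW}, and our bounds on the bias and the noise are the usual ones, which they also use. Binomial calculations for kernel regression go back at least to \citet{SS}. The inverse moment that we need is in \citet{CS} and \citet[Lemma~4.1]{GKKW}. It also enters Lemma~5 of \citet{PRSW}, where a constant is added to the oracle denominator on the event that this denominator is large.

Replacing the random denominator of a weighted average by a more convenient quantity is also an old idea. \citet[Lemma~2]{DL}, extending work of Collomb, replace it by its expectation and control the remainder by the largest response. What we add is the identity~\eqref{eq:identity}. It passes from the estimated weights to the true ones and makes the denominator positive in the same step, on the whole sample space. None of the results cited in this section is used without proof.

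\section{The Kernel-Kernel Estimator}\label{sec:estimator}

Let $n=\min_{i\le m+1}n_i$. The density $p_i$ of $P_i$ is estimated by
\[
\hat p_i(x)=\frac1{n_ib^k}\sum_{j=1}^{n_i}W\Bigl(\frac{x-X_{ij}}{b}\Bigr).
\]
The kernel $W$, written $B(\|\cdot\|)$ by \citet{PRSW}, is square integrable and has integral one. As in their analysis, it has compact support, say within the ball of radius $\rho$ about the origin. Let $\hat P_i$ be the (possibly signed) measure with density $\hat p_i$, and put $\hat P=\hat P_{m+1}$. Distances are measured by $D(Q,Q')=\int|q-q'|$, where $q$ and $q'$ are the densities of $Q$ and $Q'$.

For a second kernel $K$ and a bandwidth $h>0$, the estimated and the true weights are
\[
\hat K_i=K\Bigl(\frac{D(\hat P_i,\hat P)}h\Bigr),\qquad
K_i=K\Bigl(\frac{D(P_i,P)}h\Bigr),\qquad i=1,\dots,m.
\]
The kernel-kernel estimator of $f(P)$ is
\[
\hat f=\frac{\sum_i\hat K_iY_i}{\sum_i\hat K_i},
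\]
with $\hat f=0$ if every $\hat K_i$ is zero. Sums over $i$ run from $1$ to $m$. We write $\E_0$ for conditional expectation given $P_1,\dots,P_{m+1}$.

\medskip\noindent\textbf{Assumptions}
\begin{itemize}
\item \emph{(A1) The functional.} There are $L>0$ and $0<\beta\le1$ with $|f(Q)-f(Q')|\le L\,D(Q,Q')^\beta$ for all $Q,Q'\in\mathbb D$.

\item \emph{(A2) The kernel.} $K$ is $L_K$-Lipschitz, and there are $0<\uK<1$ and $0<r<R<\infty$ with $\uK\,I_{\{x\le r\}}\le K(x)\le I_{\{x\le R\}}$ for $x\ge0$.

\item \emph{(A3) The densities.} $\mathcal P$ is concentrated on a H\"older class of densities of smoothness one \citep{RV}. That is, the densities are Lipschitz on $\mathbb R^k$ with a common constant $\Lambda$.

\item \emph{(A4) The responses.} Almost surely $|Y_i|\le B_Y$, $\E_0\mu_i=0$, and $\E_0[\mu_i\mu_j]=0$ for $i\ne j$.
\end{itemize}

These are the first four assumptions of \citet{PRSW}. In (A4) we have written out the sense in which they use mean-zero noise (see the proof of their Lemma~12). The two conditions on the noise hold whenever the covariate--response pairs are independent and $f$ is their regression function.

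Since $f(P_i)=\E_0Y_i$ and $P$ has the same law as $P_1$, (A4) gives $|f(P)|\le B_Y$ almost surely. It also gives $\E_0\mu_i^2\le\E_0Y_i^2\le B_Y^2$. We let $\sigma\le B_Y$ be any nonnegative constant with $\E_0\mu_i^2\le\sigma^2$ for all $i$.

\section{Upper Bound on Risk}\label{sec:bound}

The risk and the small ball probability are
\[
R(m,n)=\E|\hat f-f(P)|,\qquad
\Phi_P(t)=\mathcal P\{Q\in\mathbb D: D(Q,P)\le t\}.
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and take $b=n^{-\frac1{2+k}}$. For all $m,n\ge1$ and $h>0$,
\[
R(m,n)\le
\frac{C_1}{h}\,\E\Bigl[\frac1{\Phi_P(rh)}\Bigr]n^{-\frac1{2+k}}
+C_2h^\beta
+C_3\sqrt{\frac1m\E\Bigl[\frac1{\Phi_P(rh)}\Bigr]}
+\frac{C_4}m\,\E\Bigl[\frac1{\Phi_P(rh)}\Bigr].
\]
Here $C_1=4B_YL_K\bar C/\uK$, $C_2=LR^\beta$, $C_3=\sigma/\sqrt{\uK}$ and $C_4=2B_Y$, and $\bar C$ is the constant of Lemma~\ref{lem:density}.
\end{theorem}

Theorem~1 of \citet{PRSW} has the same four terms, with $\Phi_P(rh/2)$ in place of $\Phi_P(rh)$, and a fifth term $(m+1)\exp(-\frac12n^{k/(2+k)})$. It follows from Theorem~\ref{thm:main} because $\Phi_P(rh/2)\le\Phi_P(rh)$. We do not need their assumption (A5), which limits the growth of $m$ relative to $n$, or their assumption (A6), which bounds $h$ from below.

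\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By the definition of $\hat f$, whether or not all the weights vanish,
\begin{equation}\label{eq:normal}
|\hat f|\le B_Y\qquad\text{and}\qquad\sum_i\hat K_i(Y_i-\hat f)=0 .
\end{equation}
Put $S=\uK+\sum_iK_i$. This is positive and depends only on the covariates. The proof rests on the identity
\begin{equation}\label{eq:identity}
\begin{split}
S\,\bigl(\hat f-f(P)\bigr)
={}&\underbrace{\sum_i(\hat K_i-K_i)(Y_i-\hat f)}_{T_1}
+\underbrace{\sum_iK_i\bigl(f(P_i)-f(P)\bigr)}_{T_2}\\
&+\underbrace{\sum_iK_i\mu_i}_{T_3}
+\underbrace{\uK\bigl(\hat f-f(P)\bigr)}_{T_4}.
\end{split}
\end{equation}
To check it, note that $T_1=\sum_iK_i(\hat f-Y_i)$ by \eqref{eq:normal}, while $T_2+T_3=\sum_iK_i(Y_i-f(P))$.

Section~\ref{sec:density} bounds the error of the density estimators, which is needed for $T_1$. Section~\ref{sec:terms} then shows that $T_j/S$ contributes the $j$th term of the theorem.

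\subsection{$L_1$ Error of the Density Estimators}\label{sec:density}

\begin{lemma}\label{lem:density}
If $b=n^{-\frac1{2+k}}$, then $\E_0D(\hat P_i,P_i)\le\bar Cb$ for $i=1,\dots,m+1$, where
\[
\bar C=2\Lambda\operatorname{vol}(\mathcal K)\int\|u\|\,|W(u)|\,du+\Bigl(V\int W^2\Bigr)^{1/2}
\]
and $V$ is the volume of the closed $\rho$-neighborhood of $\mathcal K$.
\end{lemma}

\begin{proof}
Let $\bar p_i(x)=\E_0\hat p_i(x)=\int W(u)\,p_i(x-bu)\,du$. The function $x\mapsto|p_i(x-bu)-p_i(x)|$ is at most $\Lambda b\|u\|$ and vanishes outside $\mathcal K\cup(\mathcal K+bu)$. Since $\int W=1$, it follows that
\[
\int|\bar p_i-p_i|\le 2\Lambda\operatorname{vol}(\mathcal K)\,b\int\|u\|\,|W(u)|\,du .
\]
As $b\le1$, both $\hat p_i$ and $\bar p_i$ vanish outside the $\rho$-neighborhood of $\mathcal K$. We apply Cauchy--Schwarz, and bound the variance of each summand of $\hat p_i(x)$ by its second moment:
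\[
\Bigl(\E_0\int|\hat p_i-\bar p_i|\Bigr)^2
\le V\int\E_0(\hat p_i-\bar p_i)^2
\le\frac{V}{n_ib^k}\int W^2
\le b^2\,V\int W^2 .
\]
The triangle inequality gives the claim.
\end{proof}

\subsection{Upper Bounds on the Terms of Equation~\ref{eq:identity}}\label{sec:terms}

By (A2) and the triangle inequality for $D$,
\[
|\hat K_i-K_i|\le\frac{L_K}h\bigl(D(\hat P_i,P_i)+D(\hat P,P)\bigr).
\]
Both $|Y_i-\hat f|$ and $|\hat f-f(P)|$ are at most $2B_Y$. Hence
\begin{align*}
\E_0|T_1|&\le4B_YL_K\bar C\,mb/h &&\text{by Lemma~\ref{lem:density}},\\
|T_2|&\le L(Rh)^\beta S &&\text{by (A1), as $K_i=0$ if $D(P_i,P)>Rh$},\\
\E_0|T_3|&\le(\E_0T_3^2)^{1/2}\le\sigma\sqrt S &&\text{by (A4), as $K_i^2\le K_i$},\\
|T_4|&\le2B_Y\uK.
\end{align*}
Divide \eqref{eq:identity} by $S$, which is a constant under $\E_0$, and take expectations of absolute values. Using $\E[S^{-1/2}]\le\sqrt{\E[1/S]}$, we get
\begin{equation}\label{eq:risk}
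R(m,n)\le\frac{4B_YL_K\bar C\,mb}{h}\,\E\Bigl[\frac1S\Bigr]
+L(Rh)^\beta+\sigma\sqrt{\E\Bigl[\frac1S\Bigr]}
+2B_Y\uK\,\E\Bigl[\frac1S\Bigr].
\end{equation}

By (A2), $S\ge\uK(1+N)$, where $N$ counts the $i\le m$ with $D(P_i,P)\le rh$. Given $P$, this count is binomial with parameters $m$ and $\phi=\Phi_P(rh)$. Therefore, with $1/0=\infty$,
\[
\E\Bigl[\frac1{1+N}\Bigm|P\Bigr]
=\int_0^1\E[t^N\mid P]\,dt
=\int_0^1(1-\phi+\phi t)^m\,dt\le\frac1{m\phi}.
\]
Thus $\E[1/S]\le(m\uK)^{-1}\,\E[1/\Phi_P(rh)]$. Substituting this into \eqref{eq:risk} proves Theorem~\ref{thm:main}.\qed

\section{Doubling Dimension}\label{sec:doubling}

We now recover the polynomial rates of \citet{PRSW}. As they do, following \citet{Kpotufe}, call $\mathcal P$ doubling with dimension $d$ if there is a constant $c$ such that, for $\mathcal P$-almost every $P$,
\[
\Phi_P(t)\le(c/\epsilon)^d\,\Phi_P(\epsilon t)\qquad\text{for all }t>0,\ 0<\epsilon<1 .
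\]
Write $s=rh$ and suppose that $s\le1$. Any two probability densities are within $L_1$ distance $2$, so $\Phi_P(2)=1$. Taking $t=2$ and $\epsilon=s/2$ gives $1/\Phi_P(s)\le(2c/s)^d$. Theorem~\ref{thm:main} then yields
\begin{equation}\label{eq:doubling}
R(m,n)\le C\Bigl(\frac{1}{s^{d+1}n^{1/(k+2)}}+s^\beta+\frac{\sigma}{\sqrt{ms^d}}+\frac1{ms^d}\Bigr),
\end{equation}
with $C$ independent of $m$, $n$ and $h$. For
\[
s=\max\Bigl\{m^{-\frac1{2\beta+d}},\ n^{-\frac1{(k+2)(\beta+d+1)}}\Bigr\},
\]
every term of \eqref{eq:doubling} is $O(s^\beta)$. Hence
\[
R(m,n)=O\Bigl(m^{-\frac\beta{2\beta+d}}+n^{-\frac\beta{(k+2)(\beta+d+1)}}\Bigr).
\]
The two summands are the rates in the two regimes of \citet{PRSW}.

\medskip\noindent\textbf{Remark.} Without noise we may take $\sigma=0$. Replacing the first entry of the maximum by $m^{-1/(\beta+d)}$ then improves the first summand to $m^{-\beta/(\beta+d)}$.

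\section{Discussion and Conclusion}\label{sec:discussion}

We have proved the risk bound for the kernel-kernel estimator from one identity and elementary moment bounds. The saving comes from never dividing by $\sum_i\hat K_i$. To bound that sum from below, the original proof asks all $m+1$ density estimates to be accurate simultaneously. This requirement is the source of the exponential term and of assumptions (A5) and (A6). In \eqref{eq:identity} the errors $\hat K_i-K_i$ appear only as summands with bounded coefficients, so their first absolute moments suffice.

For the same reason, the proof needs no independence between different batches, or between a batch and its response. The density estimators enter only through Lemma~\ref{lem:density}. Any estimators with $\E_0D(\hat P_i,P_i)\le\delta$ for all $i\le m+1$ give the same theorem, with $\delta$ in place of $\bar Cn^{-1/(2+k)}$. We make no claim that the resulting rates are optimal.

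\end{document}
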